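# The Spectrum of the Fisher Information Matrix of a Deep Neural Network at Proportional Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of gradient-based training is governed by the curvature of the loss, and the Fisher information matrix is a standard measure of that curvature. Pennington and Worah computed its limiting spectrum for a square Gaussian network with one hidden layer and infinitely many samples. We determine the limiting spectrum at every fixed depth, when all widths grow proportionally and the sample size is proportional to the width or larger. We allow biases, non-centered activations, correlated inputs and general rotationally invariant weights. The Stieltjes transform is given by an operator-valued fixed-point equation, and we obtain a formula for every moment. At proportional sample size the law is in general not the Marchenko–Pastur image of the population spectrum. With abundant data it is the spectrum of a weighted sum of the Fisher matrices of all contiguous linear subnetworks. We also find the exact mass at zero for square networks. With $L$ layers of width $n$ and a centered ReLU, this mass disappears at $2(L-1)n$ samples, whereas parameter counting predicts $Ln$.

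## 1 Introduction

Neural networks are trained with first-order methods, whose progress depends on how evenly curvature is spread over parameter space. For squared loss, the Fisher information matrix coincides with the Gauss–Newton matrix. Its eigenvalue distribution is therefore a natural place to look for the effects of depth, nonlinearity and sample size on optimization.

Pennington and Worah [1] obtained this distribution for one hidden layer, square Gaussian weights, a centered activation and infinite data. Later work has relaxed these restrictions at the cost of others. Karakida, Akaho and Amari [2] treat deep networks, but study only the mean, variance and maximum of the eigenvalues. Hayase and Karakida [3] and Collins and Hayase [4] find the whole spectrum for deep orthogonal networks, given a single input. For scalar outputs, Fan and Wang [5] find the tangent kernel spectrum when the sample size is proportional to the width. Benigni and Paquette [6] reach sample sizes proportional to the number of parameters, for one hidden layer and one output, and obtain a Marchenko–Pastur map of a population law. Montanari and Saeed [7] study related block Wishart matrices, in which the blocks have fixed size and are independent of the data.

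We keep the wide output layer of [1] and let depth and sample size vary together. Each sample then contributes a matrix of rank proportional to $n$, in a space of dimension proportional to $n^2$. Its forward and backward factors depend on each other. We handle this with a moment expansion in which only non-crossing patterns of samples survive. The coefficients of the expansion are evaluated by running the network on finitely many correlated inputs.

Several ingredients have precedents. The block Kronecker form that appears in our expansion was proposed as an approximation by Martens and Grosse [8]. Linear recursions for the covariances of deep centered features appear in [9, 10, 11], and neuron-dependent linearizations caused by biases appear in [12]. Proving freeness by conditioning on the forward pass follows [4, 13]. What is new, to our knowledge, is the limiting law of the full Fisher matrix (Theorems 1 and 2) and its consequences.

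## 2 Preliminaries

### 2.1 Notation and problem statement

Fix $L\ge2$. The network maps $x^0=x\in\mathbb R^{n_0}$ to $h^L\in\mathbb R^{n_L}$ through

$$h^l=W_lx^{l-1}+o^l,\qquad x^l=f(h^l).$$

Let $J(x)$ be the Jacobian of $h^L$ with respect to the $P=\sum_ln_ln_{l-1}$ weights. The Fisher matrix on $m$ samples is

$$H=\frac1m\sum_{\mu=1}^mJ(x_\mu)^TJ(x_\mu).\tag{1}$$

We allow $m=\infty$, meaning $H=\mathbb E_x[J^TJ]$. Counting the biases $o^l$ as parameters adds $O(n)$ rows and columns, which by interlacing changes no limit below.

Weight matrices, biases and samples are independent. As $n\to\infty$ we assume the following.

1. $n_l/n\to\gamma_l\in(0,\infty)$ and $n/m\to\phi\in[0,\infty)$. We put $\gamma=\sum_l\gamma_l\gamma_{l-1}$.
2. The law of $W_l$ is invariant under left and right multiplication by orthogonal matrices. Its norm is bounded by a constant with probability tending to one. The spectral distribution of $W_lW_l^T$ converges in probability to a deterministic law with mean $\sigma_l^2>0$.
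3. $o^l\sim\mathcal N(0,\beta_l^2I)$ with $\beta_l\ge0$, and $x_\mu\sim\mathcal N(0,\Sigma)$. The norm of $\Sigma$ is bounded, and its spectral distribution converges to a law with mean one.
4. $f$ is continuous, nonconstant and $C^1$ outside a finite set, where we set $f'=0$. Unless stated otherwise, $f'$ is bounded.

Assumption 2 covers both Gaussian and Haar orthogonal initialization.

### 2.2 Spectral density and the Stieltjes transform

Write $\rho_H$ for the uniform distribution on the eigenvalues of $H$. Convergence of $\rho_H$ means weak convergence in probability. A limiting law $\rho$ has Stieltjes transform and moments

$$G(z)=\int\frac{d\rho(\lambda)}{z-\lambda},\qquad m_k=\int\lambda^k\,d\rho(\lambda).$$

Since $\rho$ lives on $[0,\infty)$, it is determined by $G$ on the half-plane $\operatorname{Re}z<0$.

### 2.3 Moment method

Expanding $\operatorname{tr}H^k$ gives a sum over partitions $\pi$ of $\{1,\dots,k\}$, which record the positions that carry the same sample. We number the $|\pi|$ blocks and write $[i]$ for the number of the block containing $i$. Let $NC(k)$ be the set of non-crossing partitions. We regard $\pi\in NC(k)$ as the permutation that cycles each block in increasing order. Its Kreweras complement is the permutation $\pi^c(j)=\pi^{-1}(j+1)$, with addition modulo $k$. It has $k+1-|\pi|$ cycles.

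### 2.4 Block structure of the Fisher

Let $D_l=\operatorname{diag}f'(h^l)$, and define

$$B_l=W_LD_{L-1}\cdots W_{l+1}D_l,\qquad B_L=I,\qquad B=[B_1,\dots,B_L],\qquad A=B^TB.$$

The $(l,k)$ block of $J^TJ$ is $A_{lk}\otimes x^{l-1}(x^{k-1})^T$. We write $C_{lk}=\operatorname{Cov}_x(x^{l-1},x^{k-1})$.

The limit is expressed through a *decoupled network*, whose preactivations are independent of the weights. For independent standard Gaussians $\omega$ and $\xi$, put $y_l=\sqrt{r_l}\,\omega+\sqrt{v_l}\,\xi$. Here $r_1=\beta_1^2$, $v_1=\sigma_1^2$ and

$$r_{l+1}=\sigma_{l+1}^2\,\mathbb E_\omega\big(\mathbb E_\xi f(y_l)\big)^2+\beta_{l+1}^2,\qquad v_{l+1}=\sigma_{l+1}^2\,\mathbb E_\omega\operatorname{Var}_\xi f(y_l)>0.$$

This is the mean-field recursion of [14]. The variable $\omega$ is the part of a preactivation shared by all samples, and $\xi$ is the part that varies.

Give each hidden neuron its own $\omega$, and its own $\xi^\nu$ for every sample label $\nu\in\mathbb Z$. This defines vectors $y_l^\nu$, matrices $D_l^\nu=\operatorname{diag}f'(y_l^\nu)$, and hence $B^\nu$ and $A^\nu$. For $1\le l<L$ define

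$$\bar D_l=\mathbb E_\xi D_l^\nu,\qquad \Delta_l=\operatorname{diag}\operatorname{Var}_\xi f(y_l^\nu)-v_l\bar D_l^2,\qquad \Delta_l'=\chi_l\operatorname{diag}\operatorname{Var}_\xi f'(y_l^\nu),$$

where $\chi_l=\frac{\gamma_L}{\gamma_l}\sigma_L^2\prod_{i=l+1}^{L-1}\sigma_i^2\,\mathbb Ef'(y_i)^2$. Bessel's inequality gives $\Delta_l\ge0$. Set $\Delta_0=\Sigma$ and $\Delta'_L=I$. With

$$T_{ji}=\bar D_jW_j\cdots\bar D_{i+1}W_{i+1},\qquad S_{ji}=W_j\bar D_{j-1}\cdots W_{i+1}\bar D_i,\qquad T_{ii}=S_{ii}=I,$$

put

$$\bar C_{lk}=\sum_{i=0}^{\min(l,k)-1}T_{l-1,i}\,\Delta_i\,T_{k-1,i}^T,\qquad \bar A_{lk}=\sum_{j=\max(l,k)}^LS_{jl}^T\,\Delta'_j\,S_{jk}.\tag{2}$$

Regard all these matrices as operators on $\bigoplus_{l=0}^L\mathbb R^{n_l}$. Consider words in $W_l$, $W_l^T$, $\Sigma$ and diagonal matrices given by bounded functions of $\omega$ and finitely many $\xi^\nu$. By Lemma 4, $n^{-1}\operatorname{tr}$ of each word has a deterministic limit $\tau$, computable by the rules of free probability. The GNS construction gives a von Neumann algebra $\mathcal M$ with finite trace $\tau$.

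We write $w_l,d_l^\nu,b^\nu,a^\nu,\bar a,c\in\mathcal M$ for the limits of $W_l,D_l^\nu,B^\nu,A^\nu,\bar A,\bar C$, and $p_l$ for the projection onto layer $l$. An omitted label means $\nu=0$. The shift $\mathsf S:\nu\mapsto\nu+1$ preserves $\tau$. By the mean ergodic theorem, the sample average

$$\mathsf E=\lim_{R\to\infty}\frac1R\sum_{j=1}^R\mathsf S^j$$

exists in $L^2(\tau)$. It is the conditional expectation onto the algebra $\mathcal M^{\mathsf S}$ of shift-invariant elements.

Parameter space corresponds to the projection $\Pi=\sum_{l=1}^Lp_l\otimes p_{l-1}$. Let $\mathcal A=\Pi(\mathcal M\bar\otimes\mathcal M)\Pi$, and define the mutually adjoint positive maps

$$\mathcal K(y)=\Pi(y\otimes c)\Pi,\qquad \mathcal K^*(g)=(\mathrm{id}\otimes\tau)\big[g\,(1\otimes c)\big].$$

### 2.5 An illustrative example: the linear case

Take $f(x)=x$, $\Sigma=I$ and no biases. For $m=\infty$ and a weight perturbation $V=(V_1,\dots,V_L)$,

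$$\langle V,HV\rangle=\Big\|\sum_{l=1}^LW_L\cdots W_{l+1}V_lW_{l-1}\cdots W_1\Big\|_F^2.\tag{3}$$

For square orthogonal weights, $J(x)J(x')^T=L\langle x,x'\rangle I$. At any sample size, the nonzero eigenvalues of $H$ are then $L$ times those of the sample covariance matrix, each repeated $n$ times. Hence

$$m_k=L^{k-1}\sum_{\pi\in NC(k)}\phi^{k-|\pi|}.\tag{4}$$

Theorem 1 generalizes eqn. (4), and Theorem 2 generalizes eqn. (3).

## 3 The Stieltjes transform of $H$

### 3.1 Main result

**Theorem 1.** *Under Assumptions 1–4, $\rho_H$ converges to a deterministic, compactly supported law $\rho_\phi$. For $\operatorname{Re}z<0$ its Stieltjes transform is $G(z)=\gamma^{-1}(\tau\otimes\tau)(g)$, where $g$ is the unique element of $\mathcal A$ with $\operatorname{Re}g\le0$ satisfying*

$$g=\Big(z-\mathcal K\,\mathsf E\Big[b^*\big(1-\phi\,b\,\mathcal K^*(g)\,b^*\big)^{-1}b\Big]\Big)^{-1}.\tag{5}$$

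*Iteration of eqn. (5) from $1/z$ converges to $g$. The moments of $\rho_\phi$ are*

$$m_k=\frac1\gamma\sum_{\pi\in NC(k)}\phi^{k-|\pi|}\sum_{l_1,\dots,l_k=1}^L\tau\big(a^{[1]}_{l_kl_1}a^{[2]}_{l_1l_2}\cdots a^{[k]}_{l_{k-1}l_k}\big)\prod_{(j_1\cdots j_s)\in\pi^c}\tau\big(c_{l_{j_1}l_{j_2}}\cdots c_{l_{j_s}l_{j_1}}\big),\tag{6}$$

*where the product is over the cycles of $\pi^c$ and $0^0=1$.*

**Theorem 2.** *Suppose only that $f'$ is polynomially bounded. Then $\rho_H$ still converges to a deterministic law $\rho_\phi$. It is the weak limit, as $R\to\infty$, of the laws in Theorem 1 for $f_R(x)=f(\max(-R,\min(x,R)))$. Moreover, $\rho_0$ is the limiting spectral distribution of the symmetric matrix $\bar H$ defined by*

$$\langle V,\bar HV\rangle=\sum_{1\le i\le j\le L}\Big\|(\Delta_j')^{1/2}\Big(\sum_{l=i}^jS_{jl}\,V_l\,T_{l-1,i-1}\Big)\Delta_{i-1}^{1/2}\Big\|_F^2.\tag{7}$$

**Remark 1.** The inner sum in eqn. (7) is the derivative in direction $V$ of $W_j\bar D_{j-1}\cdots\bar D_iW_i$, with the matrices $\bar D_l$ held fixed. Each interval of layers thus contributes a weighted copy of the linear Fisher (3).

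**Remark 2.** Take $L=2$, square $\mathcal N(0,1/n)$ weights, $\Sigma=I$, no biases and $\phi=0$. Put $\eta=\operatorname{Var}f(\xi)$, $\eta'=\mathbb Ef'(\xi)^2$ and $\zeta=(\mathbb Ef'(\xi))^2$. Eqn. (7) becomes

$$(\eta'-\zeta)\|V_1\|_F^2+(\eta-\zeta)\|V_2\|_F^2+\zeta\|W_2V_1+V_2W_1\|_F^2.$$

In the singular bases of the weights, this form splits into $2\times2$ blocks, one for each pair of singular values. Let $s_1,s_2$ be independent Marchenko–Pastur variables of ratio one, $\lambda_1=\eta'-\zeta+\zeta s_1$ and $\lambda_2=\eta-\zeta+\zeta s_2$. Then

$$G(z)=\mathbb E\,\frac{z-(\lambda_1+\lambda_2)/2}{(z-\lambda_1)(z-\lambda_2)-\zeta^2s_1s_2}.$$

This is the formula in Theorem 1 of [1], now without centering. Our regularity condition is somewhat narrower than the one stated there, but it covers all the examples in that paper.

**Remark 3.** Eqn. (5) has the form of an operator-valued free compound Poisson law [15]. The theorems describe the bulk, so they do not see $o(n^2)$ outlying eigenvalues. In particular, $m_k$ is a moment of the limiting law and need not be the limit of $P^{-1}\operatorname{tr}H^k$.

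All proofs are in the Supplemental Material. We first compute moments for fixed weights, then pass to random weights, and finally sum the moment series.

### 3.2 Features of the spectrum

Call the network *standard* if all widths equal $n$, $\Sigma=I$, there are no biases, $\mathbb Ef(\xi)=0$, $\mathbb Ef(\xi)^2=1$, and the weights are either all $\mathcal N(0,1/n)$ or all Haar orthogonal. Then $r_l=0$ and $v_l=1$. For $1\le l<L$ the diagonal matrices are scalars:

$$\bar D_l^2=\zeta,\qquad\Delta_l=1-\zeta,\qquad\Delta'_l=(\eta'-\zeta)\eta'^{\,L-1-l}.\tag{8}$$

For nonlinear $f$, the Hermite expansion gives $\zeta<1<\eta'$.

With infinite data and one hidden layer, nonlinearity removes the mass at zero [1]. Eqn. (5) determines how much data this requires at any depth.

**Proposition 1.** *Consider a standard network with nonlinear $f$. Suppose that $\{f'=0\}$ is a finite union of intervals and points, and put $\theta=\mathbb P(f'(\xi)\ne0)$. For $\phi>0$,*

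$$\rho_\phi(\{0\})=\frac1L\max\Big\{0,\ L-\frac1\phi,\ L-1-\frac\theta\phi\Big\}.\tag{9}$$

The mass at zero thus vanishes exactly when $\lim m/n\ge\max\{L,(L-1)/\theta\}$. For a normalized tanh or erf, the threshold is the parameter-counting value $L$. For the centered ReLU it is $2(L-1)$.

**Proposition 2.** *Let $\phi=0$.*

*(a) For a standard orthogonal network, $\rho_0$ is the uniform distribution on the eigenvalues of the $L\times L$ matrix $\big[\zeta^{|l-k|}\eta'^{\,L-\max(l,k)}\big]_{l,k}$.*

*(b) For a standard Gaussian network with $L\ge3$, the lower edge of $\rho_0$ is $(1-\zeta)\min\{1,\eta'-\zeta\}$.*

*(c) For any network with $\Sigma=I$ and non-affine $f$, $\rho_0(\{0\})=0$. However, for the uncentered ReLU and $L\ge3$, zero belongs to the support of $\rho_0$.*

So the spectral gap found in [1] persists uniformly in depth for standard Gaussian networks, while the ordinary ReLU closes it once there are two hidden layers.

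## 4 A measure of conditioning

Following [1], we measure conditioning by $m_2/m_1^2$. For a standard Gaussian network, eqn. (6) gives $Lm_1=\sum_{l=1}^L\eta'^{\,L-l}$ and

$$\begin{aligned}Lm_2={}&\sum_{1\le i\le j\le L}(j-i+1)^2\zeta^{2(j-i)}\eta'^{\,2(L-j)}+\phi\,(Lm_1)^2\\&+\phi\,\mathbb Ef'(\xi)^4\sum_{l,k=1}^L\big(L-\max(l,k)\big)\,\eta'^{\,2L-l-k-2}.\end{aligned}\tag{10}$$

At $\phi=0$, a linear network has $m_2/m_1^2=(L+1)^2(L+2)/12$. For fixed nonlinear $f$, put $\upsilon=(\zeta/\eta')^2$. Summing the geometric series gives

$$\frac{m_2}{m_1^2}\sim L\,\frac{\eta'-1}{\eta'+1}\,\frac{1+\upsilon}{(1-\upsilon)^3}\qquad(L\to\infty).$$

Nonlinearity therefore changes the growth in depth from cubic to linear.

For $\phi>0$, treating the $mn$ rows of the stacked Jacobian as independent would give the Marchenko–Pastur map of $\rho_0$ with ratio $L\phi$. That law accounts for only the first two terms of eqn. (10). The third is strictly positive, so $\rho_\phi$ is a different law. It also involves $\mathbb Ef'(\xi)^4$, so the three constants $\eta,\eta',\zeta$ of [1] no longer determine the spectrum.

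## 5 Conclusions

We have found the limiting Fisher spectrum of a random network of any fixed depth, for sample sizes ranging from proportional to infinite. With abundant data, the network has the spectrum of a sum of linear subnetworks. With limited data, the distribution of activation derivatives within each sample also matters, and it can keep the Fisher degenerate well past the parameter-counting threshold. Extreme eigenvalues and depth growing with width are outside the scope of our method.

## References

[1] J. Pennington and P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. *NeurIPS*, 2018.

[2] R. Karakida, S. Akaho and S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. *AISTATS*, 2019.

[3] T. Hayase and R. Karakida. The spectrum of Fisher information of deep networks achieving dynamical isometry. *AISTATS*, 2021.

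[4] B. Collins and T. Hayase. Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. arXiv:2103.13466.

[5] Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.

[6] L. Benigni and E. Paquette. Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.

[7] A. Montanari and B. Saeed. Variational formulas for the spectrum of block Wishart matrices. arXiv:2606.27774.

[8] J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

[9] H. Cui, F. Krzakala and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. *ICML*, 2023.

[10] D. Schröder, H. Cui, D. Dmitriev and B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.

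[11] D. Bosch, A. Panahi and B. Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.

[12] B. Adlam, J. Levinson and J. Pennington. A random matrix perspective on mixtures of nonlinearities in high dimensions. *AISTATS*, 2022.

[13] G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.

[14] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

[15] R. Speicher. Combinatorial theory of the free product with amalgamation and operator-valued free probability theory. *Mem. Amer. Math. Soc.* 132, 1998.

[16] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.

[17] C. Houdré, V. Pérez-Abreu and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4, 1998.

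[18] C. Earle and R. Hamilton. A fixed point theorem for holomorphic mappings. *Proc. Sympos. Pure Math.* 16, 1970.

[19] J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.

[20] D. Voiculescu, K. Dykema and A. Nica. *Free Random Variables*. AMS, 1992.

# Supplemental Material

Rotating the input amounts to an orthogonal change of the first-layer weights, so we take $\Sigma$ diagonal. Convergence in probability can be checked along almost surely convergent subsequences. We may therefore condition on the singular values and write $W_l=O_l\Lambda_lO_l'$, with $\Lambda_l$ deterministic and bounded and $O_l,O_l'$ independent Haar matrices. The same device lets us apply results about deterministic matrices to independent random ones.

## S1 Moments for fixed weights

In this section the weights and biases are fixed, and expectations are over the samples. Write $Z\lesssim s$ if $(\mathbb E|Z|^p)^{1/p}=O(s)$ for every fixed $p$. Put $N=n_1+\dots+n_L$ and

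$$u_l=x^{l-1}-\mathbb Ex^{l-1},\qquad U=\bigoplus_{l=1}^L(I_{n_l}\otimes u_l)\in\mathbb R^{P\times N},\qquad X=UAU^T,\qquad H^c=\frac1m\sum_\mu X_\mu.$$

We have $J=B(U+\bar U)^T$, where $\bar U$ does not depend on the sample. Hence

$$\operatorname{rank}(H-H^c)\le2N,\tag{S1}$$

and it suffices to study $H^c$.

The norm of $A$ is uniformly bounded. The vector $u=(u_1,\dots,u_L)$ is a centered, $O(1)$-Lipschitz function of a standard Gaussian vector, so $\|C\|=O(1)$. For deterministic $S$ and $M$, define the adjoint pair

$$\mathcal K_n(S)=\mathbb E[USU^T]=[S_{lk}\otimes C_{lk}]_{l,k},\qquad\mathcal K_n^*(M)=\mathbb E[U^TMU].$$

Both maps have norm $O(\sqrt n)$ with respect to Frobenius norms. Also $\|\mathcal K_n^*(M)\|=O(n\|M\|)$.

**Lemma 1.** *Let $Y$ and $M$ be deterministic, let $U'$ be an independent copy of $U$, and let $S$ be a random matrix that may depend on $U$. Then:*

*(a) $\|U\|\lesssim\sqrt n$, $\ \|U^TY\|_F\lesssim\|Y\|_F$ and $\ \|U^TMU'\|_F\lesssim\|M\|_F$;*

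*(b) $\mathbb E\|U^TMU-\mathcal K_n^*(M)\|_F^2=O(\|M\|_F^2)$;*

*(c) $\|\mathbb E[USU^T]-\mathcal K_n(\mathbb ES)\|_F^2=O(\mathbb E\|S\|_F^2)$.*

*Proof.* Gaussian concentration gives $\langle u,y\rangle\lesssim|y|$. The entries of $U^TY$ are inner products of the $u_l$ with disjoint pieces of $Y$. Minkowski's inequality, applied to sums of squares, gives the first two bounds in (a). Applying the second twice gives the third.

The Gaussian Poincaré inequality gives

$$\operatorname{Var}(u^TQu)=O\big(\mathbb E|(Q+Q^T)u|^2\big)=O(\|Q\|_F^2).$$

The entries of $U^TMU$ are such forms, built from disjoint submatrices of $M$. Summing over entries gives (b). Finally,

$$\big\langle M,\ \mathbb E[USU^T]-\mathcal K_n(\mathbb ES)\big\rangle=\mathbb E\big\langle U^TMU-\mathcal K_n^*(M),\ S\big\rangle,$$

so (c) follows from (b) and Cauchy–Schwarz. ∎

Call a deterministic $P\times P$ matrix $M$ *tame*, with *main part* $M^\circ$, if:

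- $\|M\|=O(1)$ and $\|M-M^\circ\|_F=O(\sqrt n)$;
- each block $M^\circ_{lk}$ is a sum of $O(1)$ products $S\otimes Y$, where $S\in\mathbb R^{n_l\times n_k}$ and $Y\in\mathbb R^{n_{l-1}\times n_{k-1}}$ have norm $O(1)$.

The identity is tame. A product of tame matrices is tame, and its main part is the product of the main parts. Define

$$\kappa_r(M_1,\dots,M_{r-1})=m^{1-r}\,\mathcal K_n\big(\mathbb E[A\,\mathcal K_n^*(M_1)\,A\cdots\mathcal K_n^*(M_{r-1})\,A]\big).\tag{S2}$$

**Lemma 2.** *Let $M,M_1,\dots,M_{r-1}$ be tame. Then $\|U^TMU'\|\lesssim\sqrt n$. Moreover, $m^{1-r}\,\mathbb E[XM_1X\cdots M_{r-1}X]$ is tame, with main part $\kappa_r(M_1^\circ,\dots,M_{r-1}^\circ)$.*

*Proof.* Each block of $U^TM^\circ U'$ is a sum of $O(1)$ terms $(u_l^TYu_k')S$, and $u_l^TYu'_k\lesssim\sqrt n$. Lemma 1(a) bounds the contribution of $M-M^\circ$.

The matrix in the second claim equals $\mathbb E[USU^T]$, where

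$$S=A\hat\Gamma_1A\cdots\hat\Gamma_{r-1}A,\qquad\hat\Gamma_i=U^TM_iU/m.$$

Since $n/m=O(1)$, we have $\|\hat\Gamma_i\|\lesssim1$ and $\|S\|\lesssim1$. Testing against unit vectors and using Lemma 1(a) shows that $\|\mathbb E[USU^T]\|=O(1)$. By Lemma 1(c), this matrix is within $O(\sqrt n)$ of $\mathcal K_n(\mathbb ES)$ in Frobenius norm.

Put $\Gamma_i=\mathcal K_n^*(M_i^\circ)/m$, which has bounded norm. By Lemma 1(b),

$$\mathbb E\|\hat\Gamma_i-\Gamma_i\|_F^2=O\Big(\frac{\|M_i\|_F^2+n\|M_i-M_i^\circ\|_F^2}{m^2}\Big)=O(1).$$

Replacing the $\hat\Gamma_i$ by the $\Gamma_i$ one at a time therefore changes $\mathbb ES$ by $O(1)$ in Frobenius norm. It changes $\mathcal K_n(\mathbb ES)$ by $O(\sqrt n)$. ∎

For $\pi\in NC(k)$, let $\{1=i_1<\dots<i_r\}$ be its first block. Let $\pi_1,\dots,\pi_{r-1}$ be the partitions lying between consecutive elements of this block, and let $\pi_r$ be the partition lying after $i_r$. Define recursively

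$$\kappa_\varnothing=I,\qquad\kappa_\pi=\kappa_r(\kappa_{\pi_1},\dots,\kappa_{\pi_{r-1}})\,\kappa_{\pi_r}.\tag{S3}$$

**Lemma 3.** *For each $k$,*

$$\frac1P\mathbb E\operatorname{tr}(H^c)^k=\frac1P\sum_{\pi\in NC(k)}\operatorname{tr}\kappa_\pi+O(n^{-1/2}),$$

*and*

$$\operatorname{tr}\kappa_\pi=m^{|\pi|-k}\sum_{l_1,\dots,l_k}\mathbb E\operatorname{tr}\big[A_{l_kl_1}(x_{[1]})\cdots A_{l_{k-1}l_k}(x_{[k]})\big]\prod_{(j_1\cdots j_s)\in\pi^c}\operatorname{tr}\big[C_{l_{j_1}l_{j_2}}\cdots C_{l_{j_s}l_{j_1}}\big].\tag{S4}$$

*Proof.* A partition $\pi$ contributes $(1+O(1/m))\,t_\pi$ to $\mathbb E\operatorname{tr}(H^c)^k$, where

$$t_\pi=m^{|\pi|-k}\,\mathbb E\operatorname{tr}[X_{[1]}\cdots X_{[k]}].$$

For $m=\infty$, only the partition into singletons occurs.

If $\pi$ is non-crossing, integrate out its blocks from the inside outward using Lemma 2. The result is a tame matrix with main part $\kappa_\pi$. Thus $|t_\pi-\operatorname{tr}\kappa_\pi|=O(\sqrt{Pn})$.

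Suppose $\pi$ has a crossing. Whenever all occurrences of a sample are cyclically consecutive among the remaining factors $X$, integrate that sample out using Lemma 2. Neither of two crossing samples is ever removed. The process ends with $j$ factors and $p\ge2$ samples, separated by tame matrices $M_i$:

$$t_\pi=m^{p-j}\,\mathbb E\operatorname{tr}\prod_{i=1}^jA_{\mu_i}\big(U_{\mu_i}^TM_iU_{\mu_{i+1}}\big),\qquad\mu_{j+1}=\mu_1.$$

Every remaining sample occupies at least two cyclic runs, so $\mu_i\ne\mu_{i+1}$ for at least $2p$ indices. For these indices the factor in parentheses has norm $\lesssim\sqrt n$, by Lemma 2. For the others it has norm $\lesssim n$. The trace is over a space of dimension $N=O(n)$, so Hölder's inequality gives $t_\pi=O(m^{p-j}\,n\,n^{j-p})=O(n)$. This proves the first claim.

For eqn. (S4), draw the arrows $j\to\pi^{-1}(j+1)$ for $0\le j<k$. They form one path from $0$ to $k$, together with cycles. Attach the matrix $C_{l_jl_{j'}}$ to each arrow $j\to j'$. We claim that the $(l_0,l_k)$ block of $\kappa_\pi$ is

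$$m^{|\pi|-k}\sum_{l_1,\dots,l_{k-1}}\mathbb E\big[A_{l_0l_1}(x_{[1]})\cdots A_{l_{k-1}l_k}(x_{[k]})\big]\otimes C_{\rm path}\prod_{\rm cycles}\operatorname{tr}C_{\rm cycle},$$

where $C_{\rm path}$ and $C_{\rm cycle}$ are the ordered products along the arrows.

This follows by induction from eqn. (S3). The map $\mathcal K_n$ supplies the arrow $0\to i_r$. The map $\mathcal K_n^*$ sends $S\otimes Y$ in block $(l,l')$ to $\operatorname{tr}(YC_{l'l})S$. It therefore supplies the arrow $i_{s+1}-1\to i_s$, which closes the path of $\pi_s$ into a cycle. Expectations belonging to different blocks combine by independence. Taking the trace identifies $0$ with $k$ and gives eqn. (S4). ∎

## S2 Random weights

We use three standard facts.

**(F1)** Take two finite families of deterministic real $d\times d$ matrices, closed under transposition and uniformly bounded. Suppose each has convergent normalized joint moments. If one family is conjugated by a Haar orthogonal matrix, the normalized joint moments of the two converge in probability to those of free families [16, Section 5].

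**(F2)** If a bounded random $d\times d$ matrix $Y$ has a law invariant under orthogonal conjugation, then $\mathbb E(e^TYe-d^{-1}\operatorname{tr}Y)^2=O(1/d)$ for each unit vector $e$. This is the variance bound for a quadratic form on the sphere.

**(F3)** If $F,F'$ are Lipschitz and $\xi,\xi_s$ are standard Gaussian vectors with correlation $s$, then [17]

$$\operatorname{Cov}\big(F(\xi),F'(\xi_\varrho)\big)=\int_0^\varrho\mathbb E\langle\nabla F(\xi),\nabla F'(\xi_s)\rangle\,ds,\qquad0\le\varrho\le1.$$

**Lemma 4.** *Attach to each layer finitely many bounded deterministic diagonal matrices with convergent normalized joint moments. Then $n^{-1}\operatorname{tr}$ of each word in these matrices and the $W_l,W_l^T$ converges in probability to a constant. The constant depends on the diagonal matrices only through their limiting moments. The diagonal matrices of layer $l$ are asymptotically free from the words that start and end in layer $l$ and do not contain them.*

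*Proof.* We induct on the highest layer $l$ that a word visits. The case $l=0$ is the hypothesis. If a word contains no diagonal matrix of layer $l$, cyclicity expresses its trace through $W_l^TW_l$ and words on lower layers. Such traces converge by (F1), using the Haar factor $O_l'$.

Words that start and end in layer $l$ and avoid its diagonal matrices have a joint law invariant under conjugation. To see this, replace $W_l$ by $OW_l$ and $W_{l+1}$ by $W_{l+1}O^T$. So (F1) lets us adjoin the diagonal matrices of layer $l$. Once all traces are known to converge, the same invariance gives the freeness claim. ∎

Next consider correlated inputs. Put $\varrho_1(s)=s$. Let $y_l'$ share $\omega$ with $y_l$, and let their $\xi$ variables have correlation $\varrho_l(s)$. Define $\varrho_{l+1}$ by

$$v_{l+1}\varrho_{l+1}(s)=\sigma_{l+1}^2\,\mathbb E_\omega\operatorname{Cov}_\xi\big(f(y_l),f(y_l')\big).$$

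Then $\varrho_l(0)=0$ and $\varrho_l(1)=1$. Writing a dot for $d/ds$, (F3) gives

$$v_{l+1}\dot\varrho_{l+1}=\sigma_{l+1}^2\,\mathbb E[f'(y_l)f'(y_l')]\;v_l\dot\varrho_l\ \ge0.\tag{S5}$$

**Lemma 5.** *Take finitely many independent, jointly Gaussian input pairs $(x_\nu,x_\nu')$ with cross-covariances $s_\nu\Sigma$, where $s_\nu\in[0,1]$. In each hidden layer, the joint empirical law of their preactivations converges to the law of $(y_l^\nu,y_l'^\nu)_\nu$. Each normalized trace of a word in $W_l,W_l^T,\Sigma,D_l(x_\nu),D_l(x_\nu')$ has the same limit in probability as in the decoupled network.*

*Proof.* Let the columns of $Y$ be the signals entering layer $l$, and suppose inductively that $Y^TY/n_{l-1}\to Q$. By (F2) and polarization, $Y^TW_l^TW_lY/n_l\to\sigma_l^2Q$. By left invariance,

$$W_lY\overset d=Z(Z^TZ)^{-1/2}(Y^TW_l^TW_lY)^{1/2},$$

where $Z$ is an independent standard Gaussian matrix of the same shape. After the bias is added, the empirical law of the rows converges, together with its second moments, to $\mathcal N(0,\sigma_l^2Q+\beta_l^2\mathbf 1\mathbf 1^T)$. Applying $f$ continues the induction and reproduces the recursions for $r_l$, $v_l$ and $\varrho_l$. Since $f'$ is bounded and has finitely many discontinuities, the joint moments of the matrices $D_l$ converge too.

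It remains to remove the dependence between these matrices and the weights. Suppose a Haar factor $O$ acts on an incoming signal matrix $Y$. Draw an independent Haar matrix $O''$. As a function of $(OY,O''Y)$, choose an orthogonal $\Theta$ that maps $OY$ to $O''Y$ and fixes every vector orthogonal to their columns.

Put $\tilde O=\Theta O$. Given $Y$, $OY$ and $O''Y$, this matrix is uniform among the orthogonal matrices sending $Y$ to $O''Y$. Hence, given the past, $\tilde O$ is Haar and independent of $OY$. Also $O-\tilde O$ has bounded rank.

Apply this construction to the $2L$ Haar factors in the order in which the signal meets them. The conditional law of each outgoing signal depends only on the incoming one. So the new factors are independent Haar matrices, independent of the whole forward pass. Substituting them changes normalized traces by $O(1/n)$. Lemma 4, applied conditionally on the forward pass, finishes the proof. ∎

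**Lemma 6.** *After division by $n$, each trace on the right of eqn. (S4) converges in probability to the corresponding trace in eqn. (6). Moreover, $\mathsf Ea=\bar a$.*

*Proof.* The normalized traces in Lemma 5 are bounded, so they converge in $L^1$ and may be averaged over the inputs. This handles the traces involving $A$.

Put $Z_i=D_iW_i\cdots D_1W_1$ and $Z_0=I$. This is the input Jacobian of $x^i$ almost everywhere. The value of $f'$ at a kink is irrelevant, because a Lipschitz function has zero gradient almost everywhere on each level set. By (F3),

$$C_{i+1,j+1}=\int_0^1\mathbb E\big[Z_i(x)\,\Sigma\,Z_j(x')^T\big]\,ds,$$

where $x$ and $x'$ have correlation $s$. In a product of blocks of $C$, use an independent input pair for each factor. By Lemma 5 and dominated convergence, the limiting trace is unchanged if each integrand is replaced by its decoupled version $Q_{ij}(s)=\mathbb E_\xi[Z_i\Sigma Z_j'^T]$.

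In the decoupled network, the $\xi$ variables of different neurons are independent. Thus $Q_{00}=\Sigma$, $Q_{ij}=Q_{ji}^T=\bar D_iW_iQ_{i-1,j}$ for $i>j$, and

$$Q_{ii}=\bar D_iY_i\bar D_i+\operatorname{diag}(Y_i)\operatorname{diag}\operatorname{Cov}_\xi\big(f'(y_i),f'(y_i')\big),\qquad Y_i=W_iQ_{i-1,i-1}W_i^T.\tag{S6}$$

By (F2), $\operatorname{diag}(Y_i)$ is within $o(\sqrt n)$ of $(n_i^{-1}\operatorname{tr}Y_i)I$ in Frobenius norm. Applying (F2) to $W_i^TW_i$ also gives

$$n_i^{-1}\operatorname{tr}Y_i-\sigma_i^2\,n_{i-1}^{-1}\operatorname{tr}Q_{i-1,i-1}\to0.$$

Induction using eqn. (S5) now shows that $n_i^{-1}\operatorname{tr}Y_i\to v_i\dot\varrho_i(s)$. By (F3) in one dimension,

$$\int_0^1v_i\dot\varrho_i(s)\operatorname{Cov}_\xi\big(f'(y_i),f'(y_i')\big)\,ds=\operatorname{Var}_\xi f(y_i)-v_i\big(\mathbb E_\xi f'(y_i)\big)^2.$$

So the integral of the second term in eqn. (S6) equals $\Delta_i$, up to $o(\sqrt n)$ in Frobenius norm. Solving the recursion gives $\|\int_0^1Q_{l-1,k-1}\,ds-\bar C_{lk}\|_F=o(\sqrt n)$ in probability. This proves the claim for $C$.

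The backward computation is similar. Let $\tilde A=\mathbb E_\xi A^\nu$. Then $\tilde A_{LL}=I$, $\tilde A_{lk}=\bar D_lW_{l+1}^T\tilde A_{l+1,k}$ for $l<k$, and

$$\tilde A_{ll}=\bar D_lY'_l\bar D_l+\operatorname{diag}(Y'_l)\operatorname{diag}\operatorname{Var}_\xi f'(y_l),\qquad Y_l'=W_{l+1}^T\tilde A_{l+1,l+1}W_{l+1}.$$

By (F2) and downward induction, $n_l^{-1}\operatorname{tr}Y_l'\to\chi_l$ and $\|\tilde A-\bar A\|_F=o(\sqrt n)$. Finally, $\mathbb E\|R^{-1}\sum_{\nu=1}^RA^\nu-\tilde A\|_F^2=O(n/R)$. Letting $n\to\infty$ and then $R\to\infty$ gives $\mathsf Ea=\bar a$. ∎

## S3 Proof of Theorem 1

*Convergence.* Each term of eqn. (S4) contains $k+2-|\pi|$ traces. Lemmas 3 and 6 therefore show that the moments of $\mathbb E_x\rho_{H^c}$ converge in probability to eqn. (6). These limits grow at most exponentially in $k$, since $|NC(k)|\le4^k$. They determine a compactly supported law $\rho_\phi$ on $[0,\infty)$, and $\mathbb E_x\rho_{H^c}\to\rho_\phi$.

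For a 1-Lipschitz function $\psi$, Mirsky's inequality gives $|\operatorname{tr}\psi(M)-\operatorname{tr}\psi(M')|\le\|M-M'\|_1$, where $\|\cdot\|_1$ is the trace norm. Resampling one input thus changes $\int\psi\,d\rho_{H^c}$ by at most $(\operatorname{tr}X+\operatorname{tr}X')/(mP)\lesssim1/m$. By the Efron–Stein inequality, its variance given the weights and biases is $O(1/m)$. Together with eqn. (S1), this proves $\rho_H\to\rho_\phi$.

*Summing the moments.* In $\mathcal A$, define

$$\kappa_r(g_1,\dots,g_{r-1})=\phi^{r-1}\mathcal K\,\mathsf E\big[a\,\mathcal K^*(g_1)\,a\cdots\mathcal K^*(g_{r-1})\,a\big],$$

and define $\kappa_\pi$ by eqn. (S3). All the $\kappa_\pi$ lie in $\mathcal M^{\mathsf S}\bar\otimes\mathcal M$. Each $\mathsf E$ in $\kappa_\pi$ is therefore a limit of averages over the sample label of one block. Products preserve bounded $L^2$ convergence, and coincidences between labels have vanishing frequency. For distinct labels, the trace does not depend on their values.

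The computation that gave eqn. (S4) now shows that $m_k=\gamma^{-1}(\tau\otimes\tau)(M_k)$, where $M_k=\sum_{\pi\in NC(k)}\kappa_\pi$ and $M_0=\Pi$. The norms $\|M_k\|$ grow at most exponentially, so $g=\sum_{k\ge0}z^{-k-1}M_k$ converges for large $|z|$. By eqn. (S3),

$$zg=\Pi+\sum_{r\ge1}\kappa_r(g,\dots,g)\,g.$$

Since $a=b^*b$, summing the geometric series gives eqn. (5). For large negative $z$, this solution has $\operatorname{Re}g\le0$ and $\gamma^{-1}(\tau\otimes\tau)(g)=G(z)$.

*Uniqueness and continuation.* As in [19], we use the Earle–Hamilton theorem [18]. It applies to a holomorphic map from a bounded domain in a Banach space into a subset at positive distance from the boundary. Such a map has a unique fixed point, to which all its orbits converge.

Let $\operatorname{Re}z=-t<0$ and $\operatorname{Re}g\le0$. Then $1-\phi b\mathcal K^*(g)b^*$ has real part at least one. Its inverse is a contraction with nonnegative real part. Hence the right side of eqn. (5) is $y^{-1}$, where $\operatorname{Re}y\le-t$ and $\|y\|\le|z|+K$ for a constant $K$. It follows that

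$$\|y^{-1}\|\le1/t,\qquad\operatorname{Re}y^{-1}\le-t/(|z|+K)^2.$$

So the theorem applies on the interior of $\{g:\operatorname{Re}g\le0,\ \|g\|\le2/t\}$, and every solution with $\operatorname{Re}g\le0$ lies in this domain. The iterates from $1/z$ are holomorphic in $z$ and locally bounded. By Vitali's theorem, $\gamma^{-1}(\tau\otimes\tau)(g)$ is holomorphic. It equals $G$ for large negative $z$, and hence on the whole half-plane. ∎

## S4 Proof of Theorem 2

First let $f'$ be bounded and $\phi=0$. Eqn. (5) and Lemma 6 give $g=(z-\mathcal K(\bar a))^{-1}$. The moments of the matrix $[\bar A_{lk}\otimes\bar C_{lk}]_{l,k}$ are sums of products of two normalized traces, so they converge to those of $\mathcal K(\bar a)$. The quadratic form of this matrix is $\sum_{l,k}\operatorname{tr}[V_l^T\bar A_{lk}V_k\bar C_{kl}]$. Inserting eqn. (2) gives eqn. (7).

Now let $f'$ be polynomially bounded. Use the same weights, biases and inputs for $f$ and $f_R$, and mark quantities belonging to $f_R$ by a subscript. If $y$ is independent of $W_l$, then $W_ly$ is rotationally invariant and has length $O(|y|)$. For $p\ge2$, this gives

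$$\mathbb E|(W_ly)_1|^p=O\big(\max_i\mathbb E|y_i|^p\big).$$

By induction on $l$, the entries of $h^l$ and $h_R^l$ are bounded in every $L^p$, uniformly in $n$ and $R$. The same induction, using

$$|f(h)-f_R(h_R)|\le|f(h)-f(h_R)|+|f-f_R|(h_R),$$

shows that the entries of $h^l-h_R^l$ and $x^l-x_R^l$ tend to zero in every $L^p$ as $R\to\infty$, uniformly in $n$.

By Lemma 5 and exchangeability, each entry of $h_R^l$ converges in law to a centered Gaussian. Its variance tends to $r_l+v_l>0$ as $R\to\infty$. So small neighborhoods of the discontinuities of $f'$ have small probability. Consequently, the entries of $D_l-D_{l,R}$ tend to zero in every $L^p$ when $n\to\infty$ and then $R\to\infty$.

The blocks of $J$ are $B_l\otimes(x^{l-1})^T$. Hölder's inequality for Schatten norms gives $\mathbb E\|J\|_F^2=O(n^2)$ and $\lim_R\limsup_nn^{-2}\mathbb E\|J-J_R\|_F^2=0$. Since

$$\mathbb E\|H-H_R\|_1\le\mathbb E\big[\|J-J_R\|_F(\|J\|_F+\|J_R\|_F)\big],$$

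the expected bounded-Lipschitz distance between $\rho_H$ and $\rho_{H_R}$ vanishes in the same double limit. The limiting laws for $f_R$ are therefore Cauchy in this complete metric, and $\rho_H$ converges to their limit.

Finally, the entries of $\bar D_{l,R}$, $\Delta_{l,R}$ and $\Delta'_{l,R}$ converge in every $L^p$, by dominated convergence. Hölder's inequality gives $\lim_R\limsup_nP^{-1}\mathbb E\|\bar H-\bar H_R\|_1=0$. This extends the statement about $\bar H$ to $f$. ∎

## S5 Features of the spectrum

### Proof of Proposition 1

*Lower bound.* Every $B_l$ with $l<L$ contains the factor $D_{L-1}$, and the last layer has $n^2$ weights. Hence

$$\operatorname{rank}H\le\min\Big\{mn,\ n^2+\sum_\mu\operatorname{rank}D_{L-1}(x_\mu)\Big\}.$$

By Lemma 5, $n^{-1}\operatorname{rank}D_{L-1}(x)\to\theta$ in $L^1$. The portmanteau theorem for the closed set $\{0\}$ gives the lower bound in eqn. (9).

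*Reduction to dimensions.* Since $r_l=0$, we may construct $\mathcal M$ without the variables $\omega$. For $t>0$ put $q_t=-t\,g(-t)$. Eqn. (5) becomes

$$q_t^{-1}=\Pi+\mathcal K\,\mathsf E[b^*Z_t^{-1}b],\qquad Z_t=t+\phi\,b\,\mathcal K^*(q_t)\,b^*.\tag{S7}$$

The corresponding iteration starts at $\Pi$ and stays in $\mathcal M^{\mathsf S}\bar\otimes\mathcal M$. It is increasing both in $t$ and in its argument. Thus $q_t$ decreases strongly to some $q_0\ge0$ as $t\downarrow0$, and $(\tau\otimes\tau)(q_0)=L\rho_\phi(\{0\})$. Put $Z_0=\phi b\mathcal K^*(q_0)b^*$.

By eqns. (2) and (8), $c$ is invertible on layers $0,\dots,L-1$. So $\mathcal K^*(q_0)$ lies between two positive multiples of the block-diagonal element $(\mathrm{id}\otimes\tau)(q_0)$. Their common support is a projection $e=\sum_{l=1}^Le_l$, with $e_l\le p_l$ and $e_l\in\mathcal M^{\mathsf S}$. The support of $q_0$ lies under $\Pi(e\otimes1)$. Since $q_0\le q_t$, it follows that

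$$q_0^{1/2}q_t^{-1}q_0^{1/2}\le\Pi(e\otimes1).$$

Take traces and use eqn. (S7). The expectation $\mathsf E$ drops out because $\mathcal K^*(q_0)$ is shift-invariant, and we obtain

$$L\rho_\phi(\{0\})+\phi^{-1}\tau(Z_0Z_t^{-1})\le\sum_l\tau(e_l).$$

Bound $Z_t^{-1}$ below by $(Z_t+\varepsilon)^{-1}$. Letting $t\to0$ and then $\varepsilon\to0$ gives

$$L\rho_\phi(\{0\})\le\sum_l\tau(e_l)-R/\phi.\tag{S8}$$

Here $R$ is the $\tau$-dimension of the closed range of $Z_0$. This range is the closed sum of the ranges of the $b_le_l$.

*General position.* Fix a hidden layer $l$. Let $\mathcal D_l$ be the algebra generated by its $\xi$ variables. Let $\mathcal B_l$ be generated by the weights and the $\xi$ variables of the other layers. By Lemma 4, $p_l\mathcal Mp_l$ is the free product of $\mathcal D_l$ and $p_l\mathcal B_lp_l$.

The orthogonal complement of the second factor is densely spanned by alternating centered products $y$ that contain a factor from $\mathcal D_l$ and involve finitely many labels. By freeness, $\langle y,\mathsf S^jy\rangle$ is the product of the inner products of corresponding factors, so it vanishes for large $j$. Hence $\mathsf Ey=0$, and $p_l\mathcal M^{\mathsf S}p_l\subset\mathcal B_l$. The polar parts of the $w_k$ are shift-invariant unitaries between layers. Conjugating by them shows that every $e_k$ belongs to $\mathcal B_l$.

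Free projections satisfy $\tau(e'\wedge e'')=\max\{0,\tau(e')+\tau(e'')-1\}$ [20]. The kernel of $d_l$ has dimension $1-\theta$. So $d_l$ maps a subspace of dimension $u$ belonging to $\mathcal B_l$ to one of dimension $\min(u,\theta)$. The weights preserve dimension. Applying this layer by layer, the range of $b_le_l$ has dimension $\min(\tau(e_l),\theta)$ for $l<L$.

*Conclusion.* If $\tau(e_l)<\theta$ for all $l<L$, then $\max_{l\le L}\tau(e_l)\le R\le1$. The right side of eqn. (S8) is then at most $\max\{0,L-1/\phi\}$.

Otherwise some $b_le_l$ with $l<L$ has the same closed range as $w_Ld_{L-1}$. The support of $d_{L-1}$ is free from the preimage of $e_L$ under $w_L$. So $R=\min(1,\theta+u)$, where $u=\tau(e_L)$. The right side of eqn. (S8) is at most

$$L-1+u-\min(1,\theta+u)/\phi.$$

This is convex in $u\in[0,1]$, with endpoint values $L-1-\theta/\phi$ and $L-1/\phi$. ∎

### Proof of Proposition 2

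(a) Make the isometric substitution $V_l=W_l\cdots W_1Y_l(W_{l-1}\cdots W_1)^T$. Eqn. (7) becomes

$$\sum_{i\le j}\Delta_{i-1}\Delta_j'\,\zeta^{j-i}\,\|Y_i+\dots+Y_j\|_F^2.$$

By eqn. (8), $\sum_{i\le l}\Delta_{i-1}\zeta^{l-i}=1$ and $\sum_{j\ge k}\Delta_j'\zeta^{j-k}=\eta'^{\,L-k}$. For $l\le k$, the $(l,k)$ entry of the coefficient matrix is therefore $\zeta^{k-l}\eta'^{\,L-k}$.

(b) Keeping only the terms $i=j$ in eqn. (7) gives

$$\bar H\ge\bigoplus_l\Delta_l'\otimes\Delta_{l-1}.\tag{S9}$$

By eqn. (8), the smallest eigenvalue on the right is the stated number.

For the converse, let $V$ be supported on a minimizing layer $l$. Restrict the columns of $V_l$ to the span of the right singular vectors of $W_{l+1}$ with singular value below $\varepsilon$. Restrict its rows in the same way, using the left singular vectors of $W_{l-1}$. Omit a restriction if that matrix is absent. By the Marchenko–Pastur law, these $V$ occupy a positive fraction of all dimensions. On them, eqn. (7) is at most $(\Delta_l'\Delta_{l-1}+O(\varepsilon^2))\|V\|_F^2$. The min–max principle gives the claim.

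(c) For non-affine $f$, the functions of $\omega$ defining $\Delta_l$ and $\Delta_l'$ are strictly positive. The limiting law of the right side of eqn. (S9) thus has no atom at zero, and neither does $\rho_0$.

For the ReLU, $r_2>0$, and the entries of $\bar D_2$ and $\Delta_2'$ tend to zero as $\omega\to-\infty$. Let $V$ be supported on the rows of $V_2$ whose neurons have $\omega<-M$. These $V$ occupy a positive fraction of all dimensions. Every nonzero term of eqn. (7) contains $\bar D_2V_2$ or $(\Delta_2')^{1/2}V_2$. So the form is at most $\varepsilon_M\|V\|_F^2$, where $\varepsilon_M\to0$ as $M\to\infty$. The min–max principle shows that zero is in the support. ∎

### Derivation of eqn. (10)

Let $y$ be self-adjoint. If $y$ is free from the Marchenko–Pastur element $w^*w$, then $\tau((wyw^*)^2)=\tau(y^2)+\tau(y)^2$. If $y$ is free from $d_l$, then

$$\tau((d_lyd_l)^2)=\eta'^2\tau(y^2)+(\mathbb Ef'(\xi)^4-\eta'^2)\,\tau(y)^2.$$

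We have $\tau(c_{ll})=1$ and $\tau(a_{ll})=\eta'^{\,L-l}$, which gives $m_1$. Applying the two rules layer by layer gives, for $l\le k$,

$$\tau(c_{lk}c_{kl})=\zeta^{k-l}\sum_{i=1}^l\zeta^{2(l-i)},\qquad\tau(\bar a_{lk}\bar a_{kl})=\zeta^{k-l}\sum_{j=k}^L\zeta^{2(j-k)}\eta'^{\,2(L-j)},$$

$$\tau(a_{lk}a_{kl})=\eta'^{\,2L-l-k}\big(1+(L-k)\,\mathbb Ef'(\xi)^4/\eta'^2\big).$$

The two partitions in $NC(2)$ give

$$Lm_2=\sum_{l,k}\big[\tau(\bar a_{lk}\bar a_{kl})\,\tau(c_{lk}c_{kl})+\phi\,\tau(a_{lk}a_{kl})\big].$$

Each pair $i\le j$ arises from $(j-i+1)^2$ pairs $(l,k)$, and eqn. (10) follows. ∎
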